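# Distributed MPC: Undecidability of Joint Tube and Constraint Design for Planar Subsystems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tube-based distributed model predictive control needs local tubes that fit strictly inside the local constraint sets, and these sets may be shrunk to make the tubes fit. This paper shows that no algorithm can decide, from rational model data, whether suitable sets exist. This holds for a bounded number of state-coupled integrators with at most two states each, even when deadbeat local gains bring the whole network to rest in three steps. For the same networks, the number of vertices needed by polygonal tubes has no computable bound. Moreover, neither the existence nor the non-existence of an invariant product of compact convex neighbourhoods of the origin is semidecidable. The local dimension two is optimal, since the existence problems are decidable for scalar subsystems.

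## 1. Introduction

A common way to design distributed model predictive controllers (DMPC) is to let each subsystem regard the influence of its neighbours as a bounded disturbance, and to reject it with the tube technique of Mayne et al. (2005); see Farina and Scattolini (2012) and Riverso and Ferrari-Trecate (2012). The design is circular. The constraint sets of the neighbours determine the local tube, which must fit inside the local constraint set, which in turn determines the tubes of other subsystems.

Hernandez et al. (2016) showed that, when all the tubes fit, the local gains stabilize the whole network. They noted that a failed design may be repaired by shrinking the constraint sets. They also identified an obstruction that no shrinking removes: the closed loop must have a *square* positively invariant (PI) set, that is, an invariant Cartesian product of local sets. Their paper ends by asking for conditions on the coupling under which such a set exists.

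This paper asks whether an exact and checkable condition is possible at all, for tubes or for square PI sets. For scalar subsystems a linear program suffices. The main result is that, with two states per subsystem and constraint sets that are part of the design, both problems are undecidable. This remains so for a bounded number of fully actuated subsystems whose local and global closed loops are deadbeat.

The closest earlier undecidability results, due to Blondel and Tsitsiklis (2000) and Kiefer (2018), use large matrices and concern the inequality opposite to the one needed for tubes. The proof given here stores the counters of a machine in the frequency of a periodic function of one variable, which is why planar subsystems are enough.

Section 2 states the decision problems and Section 3 reviews related work. Section 4 proves the main result and gives its limits in terms of local dimension, signs and interaction graph. Section 5 works through the construction in three small cases, and Section 6 concludes.

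*Notation.* Let $\mathcal M=\{1,\dots,M\}$. For a matrix $H$, $|H|$ is its entrywise absolute value, $\|H\|$ is the sum of the entries of $|H|$ (a submultiplicative norm), and $\rho(H)$ is its spectral radius. It is Schur if $\rho(H)<1$. A C-set is a compact convex set with the origin in its interior. The cube $[-1,1]^d$ of any dimension is written $\mathbb B$, so $H\mathbb B\subseteq\|H\|\mathbb B$. The Minkowski sum is $\oplus$; a countable sum of compact convex sets with summable radii is compact and convex. The fractional part of $s$ is $\{s\}$. A property is semidecidable if some algorithm stops exactly on the inputs that have it.

## 2. Preliminaries

### 2.1 Network dynamics

Consider $M$ subsystems coupled through their states,

$$x^i_{t+1}=A_{ii}x^i_t+B_{ii}u^i_t+\sum_{j\in\mathcal N_i}A_{ij}x^j_t,\qquad x^i_t\in\mathbb R^{n_i},\tag{1}$$

where $\mathcal N_i\subseteq\mathcal M\setminus\{i\}$ and all matrices are rational. Local gains $u^i=K_ix^i$ give the global closed-loop matrix $\boldsymbol F$. Its blocks are $F_{ii}=A_{ii}+B_{ii}K_i$, $F_{ij}=A_{ij}$ for $j\in\mathcal N_i$, and zero otherwise. The undecidability results carry over to models with input coupling, which include (1). The positive results are claimed only for (1).

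### 2.2 Tubes and square invariant sets

**Definition 1 (Admissible tubes).** The gains $K_i$ *admit tubes* if every $F_{ii}$ is Schur and there are C-sets $\mathbb X_i,\mathbb U_i$ and compact convex sets $\mathbb Z_i\ni0$ such that, for all $i\in\mathcal M$,

$$F_{ii}\mathbb Z_i\oplus\bigoplus_{j\in\mathcal N_i}A_{ij}\mathbb X_j\subseteq\mathbb Z_i,\qquad \mathbb Z_i\subset\operatorname{int}\mathbb X_i,\qquad K_i\mathbb Z_i\subset\operatorname{int}\mathbb U_i.\tag{2}$$

The interiors ensure that the tightened constraints of tube MPC contain a neighbourhood of the origin.

**Remark 2.** Conditions (2) are preserved when all sets are multiplied by the same positive number. Hence, if physical constraints are prescribed as C-sets, the gains admit tubes exactly when (2) can be met with subsets $\mathbb X_i,\mathbb U_i$ of those constraints.

**Definition 3 (Square PI set).** A product $\mathbb Y_1\times\dots\times\mathbb Y_M$ of C-sets is a square PI set for $\boldsymbol F$ if

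$$\bigoplus_{j\in\mathcal M}F_{ij}\mathbb Y_j\subseteq\mathbb Y_i,\qquad i\in\mathcal M.\tag{3}$$

Three decision problems are studied.

- **(T)** Given (1) and rational locally stabilizing gains, do these gains admit tubes?
- **(G)** Given (1), are there gains that admit tubes?
- **(S)** Given (1) and rational gains, does $\boldsymbol F$ have a square PI set?

## 3. Existence of tubes: earlier approaches

### 3.1 Parametrized sets

Synthesis methods search within a chosen family of sets. Raković et al. (2010) scale fixed shapes by means of a comparison system. Nilsson and Ozay (2016) obtain separable invariant sets from linear matrix inequalities, and Ghasemi et al. (2020) optimize over zonotopic contracts. A failed search does not exclude a solution in a richer family.

Hardness results are known for related questions about a single system. Verifying the control invariance of a polytope given by inequalities is coNP-complete (Villanueva and Houska, 2026). Reachability with polytopic inputs is at least as hard as the Positivity Problem for linear recurrences (Fijalkow et al., 2019). Neither result concerns the existence of a product of unknown sets.

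### 3.2 Growth of matrix products

Protasov (1997) related convex bodies that are invariant under Minkowski sums of linear images to the 1-radius, which is the growth rate of the mean norm of matrix products. Lemma 4 below is an adaptation of that relation and is not claimed as new. Morris (2016) proved that the 1-radius can be computed to any prescribed accuracy.

Blondel and Tsitsiklis (2000) proved that it is undecidable whether the joint spectral radius exceeds one, and Blondel and Canterini (2003) did so in a fixed, large dimension. Kiefer (2018) proved that it is undecidable whether the total variation distance of two hidden Markov models exceeds a threshold, and left the opposite strict inequality open. That distance is a sum of absolute values over words, like the loop gain used below.

In these reductions a successful computation pushes a quantity *above* a threshold. For tubes it must push a sum of absolute values *below* one, and here the blocks must also be at most $2\times2$.

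Several ingredients of the proof are borrowed. Closing a loop through a rank-one matrix follows Blondel and Tsitsiklis (2000). Storing counters as prime exponents goes back to Minsky (1967) and Conway (1972). Averaging operators were used by Berg and Meinardus (1994) to represent the Collatz map, and Fourier duality was used by Grabowski (2015) to simulate machines in group rings.

## 4. Undecidability via counter machines

### 4.1 Tubes and sums over walks

For a walk $w=(i_0,\dots,i_k)$ in $\mathcal M$, of length $|w|=k$, define

$$F_w=F_{i_ki_{k-1}}\cdots F_{i_1i_0},\qquad \Sigma_k(\boldsymbol F)=\sum_{|w|=k}\|F_w\|,$$

with $F_w=I$ when $k=0$. Let $\boldsymbol F^{(i)}$ be $\boldsymbol F$ with all block rows except the $i$th set to zero. Then, for $k\ge1$,

$$\Sigma_k(\boldsymbol F)=\sum_{i_1,\dots,i_k}\big\|\boldsymbol F^{(i_k)}\cdots\boldsymbol F^{(i_1)}\big\|.\tag{4}$$

**Lemma 4.** *Suppose that every $F_{ii}$ is Schur. The following are equivalent:*

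*(a) the gains admit tubes;*

*(b) there are C-sets $\mathbb Y_i$ with $\mathbb B\oplus\bigoplus_jF_{ij}\mathbb Y_j\subseteq\mathbb Y_i$ for all $i$;*

*(c) $\sum_k\Sigma_k(\boldsymbol F)<\infty$;*

*(d) $\Sigma_k(\boldsymbol F)<1$ for some $k\ge1$.*

*When they hold, all sets in (2) can be chosen as polytopes.*

**Proof.** (a)⇒(b). The C-set $\Omega_i=\bigoplus_{k\ge0}F_{ii}^k\mathbb B$ satisfies $\mathbb B\oplus F_{ii}\Omega_i=\Omega_i$. Choose $\delta>0$ with $\mathbb Z_i\oplus\delta\Omega_i\subseteq\mathbb X_i$ for all $i$. By (2), the sets $\mathbb Y_i=\delta^{-1}\mathbb Z_i\oplus\Omega_i$ satisfy (b).

(b)⇒(a). Take $\delta>0$ with $2\delta\|\boldsymbol F\|\le1$, and polytopes $\mathbb Z_i$ with $\mathbb Y_i\subseteq\mathbb Z_i\subseteq\mathbb Y_i\oplus\delta\mathbb B$. Put $\mathbb X_i=\mathbb Z_i\oplus\delta\mathbb B$ and let $\mathbb U_i$ be a large cube. The left side of the first inclusion in (2) then lies in $\mathbb B\oplus\bigoplus_jF_{ij}\mathbb Y_j\subseteq\mathbb Z_i$.

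(b)⇒(c). Substituting (b) into itself shows that $\mathbb Y_i$ contains $\bigoplus_wF_w\mathbb B$, taken over the walks of length at most $k$ that end at $i$, for every $k$. The maximum of a coordinate over $F_w\mathbb B$ is the corresponding row sum of $|F_w|$. These maxima add under $\oplus$, and $\mathbb Y_i$ is bounded.

(c)⇒(b). Take $\mathbb Y_i=\bigoplus_wF_w\mathbb B$ over all walks that end at $i$. Then (b) holds with equality.

Finally, (c)⇔(d) because $\Sigma_{k+l}\le\Sigma_k\Sigma_l$. ∎

Condition (d) is open in the gains and itself forces every $F_{ii}$ to be Schur. Searching over $k$, and over rational gains, therefore shows that (T) and (G) are semidecidable.

### 4.2 Networks with a scalar feedback loop

It is convenient to allow parallel connections. A *diagram* is a finite directed multigraph with a dimension $n_v$ for each vertex $v$ and a rational $n_{v'}\times n_v$ label $H_e$ for each edge $e:v\to v'$. The product of the labels along a walk $w$ is $H_w$. A closed-loop network is a diagram with one edge $j\to i$ for each nonzero block $F_{ij}$.

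**Definition 5 (Loop diagram).** A loop diagram is a diagram with a scalar vertex $o$, the *hub*, such that the sum of $\|H_w\|$ over the walks that avoid $o$ is finite. An *excursion* is a walk of positive length from $o$ to $o$ with no intermediate visit to $o$. The *loop gain* is the finite number

$$\Phi=\sum_{w\text{ excursion}}|H_w|.$$

**Lemma 6.** *Every loop diagram can be converted into a network that is a loop diagram with the same loop gain and the same largest vertex dimension, and that satisfies $F_{ii}=0$ for all $i$ and $\boldsymbol F^3=0$. The number of subsystems is the number of vertices plus twice the number of edges.*

**Proof.** Replace each edge $e:v\to v'$ by two relay subsystems $e^+,e^-$ of dimension $n_v$, with blocks

$$F_{e^\pm v}=I,\qquad F_{v'e^\pm}=\pm\tfrac12H_e.$$

A walk $w$ of length $k$ in the diagram becomes $2^k$ walks with products $\pm2^{-k}H_w$, so $\Phi$ is unchanged. Every walk of positive length in the network is such a walk with at most one extra step at each end. Hence the sum over walks that avoid $o$ stays finite.

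List the original vertices first, so that $\boldsymbol F=\begin{bmatrix}0&D\\C&0\end{bmatrix}$. The two relays of each edge cancel, which gives $DC=0$ and thus $\boldsymbol F^3=0$. ∎

**Lemma 7.** *Consider a network with all $F_{ii}=0$ that is a loop diagram.*

*(i) It admits tubes if and only if $\Phi<1$. In that case it has a square PI set.*

*(ii) If it has a square PI set, then $\Phi\le1$. If, in addition, $F_{oj}\ne0$ for some $j$ that lies on no excursion, then $\Phi<1$.*

*(iii) Suppose that $\Phi\le1$ and that, for every $i$, the vectors $F_w$ over the walks from $o$ to $i$ span $\mathbb R^{n_i}$. Then it has a square PI set.*

**Proof.** (i) Since $o$ is scalar, the sum of $|F_w|$ over all walks from $o$ to $o$ is $\sum_k\Phi^k$. Any walk that visits $o$ splits into the part up to the first visit, a walk from $o$ to $o$, and the part after the last visit. By Definition 5, the possible first and last parts have finite total norm. So Lemma 4(c) holds exactly when $\Phi<1$, and Lemma 4(b) then gives (3).

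(ii) Replace each $\mathbb Y_i$ by $\mathbb Y_i\oplus(-\mathbb Y_i)$ and rescale so that $\mathbb Y_o=[-1,1]$. Start from (3) for $i=o$, and repeatedly substitute (3) for the sets $\mathbb Y_j$ with $j\neq o$. Terms may be discarded because they contain the origin. For every $k$ this gives

$$\mathbb Y_o\supseteq\bigoplus_{w\text{ excursion},\ |w|\le k}F_w\mathbb Y_o,$$

and so $\Phi\le1$. Under the additional hypothesis the term $F_{oj}\mathbb Y_j$ can be kept on the right. It is a nontrivial symmetric interval independent of $k$, so $\Phi<1$.

(iii) Put $\mathbb Y_o=[-1,1]$. For $i\ne o$, put $\mathbb Y_i=\bigoplus_wF_w[-1,1]$ over the walks from $o$ to $i$ that do not return to $o$. Returns to $o$ only multiply $F_w$ by scalars, so these walks still span $\mathbb R^{n_i}$, and $\mathbb Y_i$ is a C-set. The left side of (3) equals $\mathbb Y_i$ for $i\ne o$, and $\Phi\mathbb Y_o$ for $i=o$. ∎

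### 4.3 A counter machine in the plane

A two-counter machine has finitely many states, including an initial state $q_0$ and a halting state $q_h$. Each state $q\ne q_h$ carries one instruction of one of two types:

- increment a specified counter and go to $q'$;
- if a specified counter is positive, decrement it and go to $q'$; otherwise go to $q''$.

There is such a machine for which the set $\mathcal H$ of integers $\nu\ge0$ such that it halts from the counter values $(\nu,0)$ is undecidable (Minsky, 1967, Chapter 14). Since $\mathcal H$ is semidecidable, its complement is not.

Fix this machine and add an initial instruction that empties the second counter. It then halts from $(\nu,\nu')$ exactly when $\nu\in\mathcal H$, whatever the value of $\nu'$.

**Proposition 8.** *Given $\nu\ge0$ and $\epsilon\in\{-1,+1\}$, one can compute a loop diagram with the following properties. Its numbers of vertices and edges do not depend on $\nu$. All vertices other than the hub have dimension two, and the labels contain exactly one negative entry. Its loop gain satisfies*

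$$\Phi=1\ \text{ if }\nu\notin\mathcal H,\qquad \epsilon(\Phi-1)>0\ \text{ if }\nu\in\mathcal H.$$

**Proof.** *Step 1: signed moves.* Store the two counters as the exponents of $3$ and $5$ in a positive integer $\xi$. The exponent of $7$ is fuel, and each instruction uses one unit. The prime $2$ is deliberately left unused.

A *move* $\tau=(q,q',\sigma,a,m)$ leads from state $q$ to state $q'$ and has sign $\sigma=\pm1$. It acts by $\xi\mapsto a\xi/m$ and is applicable only when $m\mid\xi$. Add a new state $q_*$ and use the following moves, where $p\in\{3,5\}$ is the prime of the counter concerned.

| Origin | Moves |
|---|---|
| increment at $q$ | $(q,q',+,p,7)$ |
| test at $q$ | $(q,q',+,1,7p)$, $\ (q,q'',+,1,7)$, $\ (q,q'',-,p,7p)$ |
| loading of $\nu$ | $(q_*,q_0,+,3^\nu,1)$, $\ (q_*,q_0,-,3^{\nu+1},3)$ |

A *route* $\gamma=(\tau_1,\dots,\tau_k)$ is a sequence of moves with matching states that leads from $q_*$ to $q_h$. There are at most $3^k$ routes of length $|\gamma|=k$. Let $\sigma_\gamma$ be the product of the signs. Let $\chi_\gamma(\xi)$ be $1$ if the moves can be applied in succession starting from $\xi$, and $0$ otherwise.

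On formal linear combinations of pairs $(q,\xi)$, define the linear map

$$\Lambda(q,\xi)=\sum_{(q,q',\sigma,a,m):\ m\mid\xi}\sigma\cdot(q',a\xi/m).$$

The table gives the following values.

- $\Lambda(q_*,\xi)$ is $(q_0,3^\nu\xi)$ if $3\nmid\xi$, and zero otherwise.
- For $q\ne q_*,q_h$, $\Lambda(q,\xi)$ is zero if $7\nmid\xi$. Otherwise it is the next configuration of the machine, with one unit less fuel. In a test with $p\mid\xi$, the last two moves cancel.
- $\Lambda(q_h,\xi)=0$.

Now $\sum_{|\gamma|=k}\sigma_\gamma\chi_\gamma(\xi)$ is the total coefficient of the pairs $(q_h,\cdot)$ in $\Lambda^k(q_*,\xi)$. It is therefore always $0$ or $1$, and it is always $0$ if $\nu\notin\mathcal H$. If the machine halts from $(\nu,0)$ after exactly $k-1$ instructions, it is $1$ for $\xi=7^{k-1}$. Define

$$\mu_\gamma=\sum_{\xi\ge1}\frac{\chi_\gamma(\xi)}{\pi^2\xi^2},\qquad \eta=\sum_\gamma4^{-|\gamma|}\sigma_\gamma\mu_\gamma .$$

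The double series converges absolutely. Summing first over the routes of each length gives

$$\eta=0\ \text{ if }\nu\notin\mathcal H,\qquad\eta>0\ \text{ if }\nu\in\mathcal H.\tag{5}$$

*Step 2: moves as averages.* For a move $\tau$ and a function $h:\mathbb R\to\mathbb R$, put

$$(L_\tau h)(s)=\frac1m\sum_{j=0}^{m-1}h\Big(\frac{as+j}{m}\Big),$$

and let $L_\gamma=L_{\tau_k}\cdots L_{\tau_1}$. Write $c_\xi(s)=\cos2\pi\xi s$. Summing $m$th roots of unity shows that $L_\tau c_\xi=c_{a\xi/m}$ if $m\mid\xi$, and $L_\tau c_\xi=0$ otherwise. Thus $(L_\gamma c_\xi)(0)=\chi_\gamma(\xi)$.

Consider the periodic Bernoulli function and its half shift,

$$b(s)=\{s\}^2-\{s\}+\frac16=\sum_{\xi\ge1}\frac{c_\xi(s)}{\pi^2\xi^2},\qquad b^*(s)=b\big(s+\tfrac12\big)=\sum_{\xi\ge1}\frac{(-1)^\xi c_\xi(s)}{\pi^2\xi^2}.$$

Every $m$ in the table is odd, so $\chi_\gamma(2\xi)=\chi_\gamma(\xi)$. The even $\xi$ therefore contribute one quarter of $\mu_\gamma$, and the odd $\xi$ three quarters. Hence

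$$(L_\gamma b)(0)=\mu_\gamma,\qquad(L_\gamma b^*)(0)=-\tfrac12\mu_\gamma.\tag{6}$$

The half shift will produce the negative signs of Step 1 from positive weights.

Explicitly, $(L_\gamma h)(0)$ is the average of $h$ over the points $f_1\circ\dots\circ f_k(0)$, where $f_l$ ranges over the affine maps $s\mapsto(as+j)/m$ of $\tau_l$. All moves except the loading moves satisfy $3a\le2m+1$, so their maps send $[0,3]$ into itself. Only $\tau_1$ is a loading move. Fix a power of two $R=2^r\ge3^{\nu+1}+2$. Then

$$\text{for every route, }(L_\gamma h)(0)\text{ is an average of values of }h\text{ on }[0,R-1].\tag{7}$$

*Step 3: a periodic term from absolute values.* Define

$$\Theta(s)=\sum_{l\ge0}8^{-l}\sum_{n=1}^{2^l}|s-n|.$$

For an integer $N\ge1$ and $0\le s\le N$,

$$\sum_{n=1}^N|s-n|=s^2-(N+1)s+\frac{N(N+1)}2+\frac16-b(s).\tag{8}$$

Indeed, the two sides agree at the integers, and both are affine between consecutive integers.

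Let $s\in[R,2R]$. The terms of $\Theta$ with $l\le r$ are affine in $s$, and (8) applies to those with $l>r$. Consequently,

$$\Theta(s)=P(s)-\kappa\,b(s)\quad\text{on }[R,2R],\qquad\kappa=\sum_{l>r}8^{-l}=\frac{8^{-r}}7.\tag{9}$$

Here $P$ is a quadratic polynomial. Its coefficients are sums of geometric series, so they are rational and computable. Also $P>0$ on $[R,2R]$, because $\Theta(s)\ge s-1\ge1$ there and $|\kappa b|<1$.

Put

$$h_+(s)=2\Theta\big(s+R+\tfrac12\big),\qquad h_-(s)=\Theta(s+R),$$

and define $P_+$ and $P_-$ from $P$ in the same way. Since $R$ is an integer, (6), (7) and (9) give

$$(L_\gamma h_\pm)(0)=(L_\gamma P_\pm)(0)\pm\kappa\mu_\gamma .$$

Choose the sign $\epsilon\sigma_\gamma$ for each route and sum. The result is

$$\sum_\gamma4^{-|\gamma|}(L_\gamma h_{\epsilon\sigma_\gamma})(0)=\theta+\epsilon\kappa\eta,\qquad \theta:=\sum_\gamma4^{-|\gamma|}(L_\gamma P_{\epsilon\sigma_\gamma})(0).\tag{10}$$

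*Step 4: the number $\theta$ is positive, rational and computable.* Routes exist because $\mathcal H$ is nonempty. Each contributes a positive amount, by (7) and the positivity of $P$.

To compute $\theta$, define polynomials $p^k_{q,\varsigma}$ for every state $q$ and sign $\varsigma$. Start with $p^0_{q_*,\varsigma}=P_{\epsilon\varsigma}$ and $p^0_{q,\varsigma}=0$ for $q\ne q_*$, and set

$$p^{k+1}_{q',\varsigma}=\frac14\sum_{\tau=(q,q',\sigma,a,m)}L_\tau\,p^k_{q,\sigma\varsigma},$$

where the sum is over the moves that enter $q'$. The routes of length $k$ contribute $\theta_k=p^k_{q_h,+}(0)$ to $\theta$.

Each $L_\tau$ acts on polynomials of degree at most two by a rational matrix. Hence $\theta_k=u^\top S^kv$ for an explicit rational matrix $S$ and rational vectors $u,v$. By (7), $\theta_k=O((3/4)^k)$. The rational function $u^\top(I-\zeta S)^{-1}v$, written in lowest terms, thus has no pole at $\zeta=1$, and its value there is $\theta$. This computation does not require knowing whether $\nu\in\mathcal H$.

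*Step 5: the diagram.* For $\omega>0$ and $f(s)=\alpha s+\beta$, write

$$[\omega;f]=\omega\begin{bmatrix}\alpha&\beta\\0&1\end{bmatrix}.$$

This matrix sends $(s,1)^\top$ to $\omega\,(f(s),1)^\top$. The vertices are the hub $o$, a planar vertex $(q,\varsigma)$ for each state (including $q_*$) and each sign, and one further planar vertex $z$. The edges are as follows.

1. One edge $o\to(q_h,+)$, labelled $(0,1)^\top$.
2. For each move $(q,q',\sigma,a,m)$, each sign $\varsigma$ and each $0\le j<m$, an edge $(q',\varsigma)\to(q,\sigma\varsigma)$, labelled $[\frac1{4m};\frac{as+j}m]$.
3. An edge $(q_*,\epsilon)\to z$ labelled $[2;s+R+\frac12]$, and an edge $(q_*,-\epsilon)\to z$ labelled $[1;s+R]$.
4. Two edges $z\to z$, labelled $[\frac14;\frac s2]$ and $[\frac14;\frac{s+1}2]$.
5. One edge $z\to o$, labelled $\theta^{-1}(1,-1)$.

The values of $m$ do not depend on $\nu$, so neither does the number of edges. The only negative entry is in item 5.

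A walk that avoids $o$ consists of edges of type 2, then at most one edge of type 3, then edges of type 4. The walks of $k$ edges of type 2 have total weight $O((3/4)^k)$, and their affine maps send $[0,3]$ into $[0,R]$. The walks of $l$ edges of type 4 have total weight $2^{-l}$, and their maps send $[0,1]$ into itself. All these affine maps thus have bounded coefficients, and Definition 5 is satisfied.

Start at $z$ with the vector $(s,1)^\top$. After $l$ edges of type 4 it becomes $4^{-l}((s+n)/2^l,1)^\top$, once for each $0\le n<2^l$. The absolute values delivered to the hub therefore add up to

$$\theta^{-1}\sum_{l\ge0}4^{-l}\sum_{n=0}^{2^l-1}\Big|\frac{s+n}{2^l}-1\Big|=\theta^{-1}\Theta(s).$$

An excursion begins at the point $s=0$, traverses a route $\gamma$ backwards, reaches $(q_*,\sigma_\gamma)$ and passes to $z$. The excursions that follow $\gamma$ thus contribute $\theta^{-1}4^{-|\gamma|}(L_\gamma h_{\epsilon\sigma_\gamma})(0)$ in total. By (10),

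$$\Phi=1+\epsilon\,\frac{\kappa\eta}{\theta},\tag{11}$$

and (5) completes the proof. ∎

### 4.4 From halting to admissibility (main result)

Let $\mathcal C(M_0)$ be the class of plants (1) with at most $M_0$ subsystems, $n_i\le2$ and $A_{ii}=B_{ii}=I$, for which the gains $K_i=-I$ give $\boldsymbol F^3=0$. In (T) and (S) these gains are used. They are both locally and globally stabilizing.

**Theorem 9.** *There is an integer $M_0$ such that, on $\mathcal C(M_0)$:*

*(a) problems (T) and (G) are undecidable;*

*(b) neither the existence nor the non-existence of a square PI set is semidecidable.*

**Proof.** Each network $\boldsymbol F$ constructed below has $F_{ii}=0$, $\boldsymbol F^3=0$, $n_i\le2$ and a number of subsystems bounded independently of $\nu$. For a suitable $M_0$, it is therefore the closed loop of the plant in $\mathcal C(M_0)$ with couplings $A_{ij}=F_{ij}$.

(a) Apply Proposition 8 with $\epsilon=-1$, and then Lemma 6. By Lemma 7(i), the gains $K_i=-I$ admit tubes exactly when $\nu\in\mathcal H$. So (T) is undecidable.

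If any other gains satisfy (2), then $0\in\mathbb Z_i$ gives $\bigoplus_{j\in\mathcal N_i}A_{ij}\mathbb X_j\subseteq\mathbb Z_i$. The gains $-I$ then satisfy (2) as well, after enlarging $\mathbb U_i$. Hence (G) and (T) have the same answer on this class.

(b) First take $\epsilon=-1$. Before applying Lemma 6, add a scalar vertex with a single edge, labelled $1$, into the hub. The loop gain is unchanged, and the relays of the new edge lie on no excursion. By Lemma 7(i) and (ii), a square PI set exists exactly when $\Phi<1$, that is, when $\nu\in\mathcal H$. So non-existence is not semidecidable.

Next take $\epsilon=+1$ and apply Lemma 6. Let $V_i$ be the span of the vectors $F_w$ over the walks from $o$ to $i$. These are the smallest subspaces with $V_o=\mathbb R$ and $F_{ij}V_j\subseteq V_i$, so rational bases for them are found in finitely many steps. Restrict each subsystem to $V_i$, and delete it if $V_i=\{0\}$.

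The restricted network is a loop diagram with the same loop gain. It still has $F_{ii}=0$ and $\boldsymbol F^3=0$, and it satisfies the spanning hypothesis of Lemma 7(iii). By Lemma 7(ii) and (iii), it has a square PI set exactly when $\Phi\le1$, that is, when $\nu\notin\mathcal H$. So existence is not semidecidable. ∎

**Remark 10.** Part (b) shows that every system of finite, mechanically checkable certificates misses some networks, whether it certifies existence or non-existence. It also covers the variant of Definition 1 without interiors. When $F_{ii}=0$, that variant is solvable exactly when $\mathbb X_1\times\dots\times\mathbb X_M$ can be chosen as a square PI set.

**Remark 11.** By (4), $\lambda=\lim_k\Sigma_k(\boldsymbol F)^{1/k}$ is the 1-radius of the matrices $M\boldsymbol F^{(i)}$, and by Lemma 4 tubes exist exactly when $\lambda<1$. Since $\lambda$ can be approximated to any accuracy (Morris, 2016, Section 2.4), (T) can be decided under the promise $\lambda\neq1$. Theorem 9 concerns exact criteria and does not rule out tests that allow a margin.

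By Lemma 4, polygonal tubes always suffice for planar subsystems. Their complexity, however, cannot be bounded in advance.

**Corollary 12.** *There is no computable function $N$ of the model data such that, whenever a plant in $\mathcal C(M_0)$ admits tubes, each $\mathbb Z_i$ can be chosen as the convex hull of at most $N$ points.*

**Proof.** As in Theorem 9(a), it suffices to consider $K_i=-I$. Tubes of the stated form then exist exactly when there are $\delta>0$ and convex hulls $\mathbb Z_i\ni0$ of $N$ points with

$$\bigoplus_{j\in\mathcal N_i}A_{ij}(\mathbb Z_j\oplus\delta\mathbb B)\subseteq\mathbb Z_i,\qquad i\in\mathcal M.$$

For given $N$ this is a first-order sentence over the real numbers, and so it is decidable (Tarski, 1951). A computable $N$ would therefore decide (T). ∎

### 4.5 Limits of decidability

Three familiar structures make tube design easy: scalar subsystems, positive systems and cascades. The next result shows that the smallest relaxation of each loses decidability.

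**Theorem 13.** *For plants of the form (1):*

*(a) Problems (T), (G) and (S) are decidable if all $n_i=1$, and undecidable if $n_i\le2$ is allowed.*

*(b) Problem (T) is decidable if $\boldsymbol F$ has no negative entry. It is undecidable if $\boldsymbol F$ has exactly one, even with $n_i\le2$ and a fixed number of subsystems.*

*(c) Fix the sets $\mathcal N_i$, allowing blocks $A_{ij}$ to vanish. If the graph with edges $j\to i$, $j\in\mathcal N_i$, has no directed cycle, then all locally stabilizing gains admit tubes. Otherwise (T) is undecidable for some fixed local dimensions, even with $\boldsymbol F$ and all $F_{ii}$ nilpotent. This includes two mutually coupled subsystems.*

**Proof.** (a) For scalar subsystems $\Sigma_k(\boldsymbol F)=\||\boldsymbol F|^k\|$, so (T) is the test $\rho(|\boldsymbol F|)<1$. For (G), apply this test with the gains that minimize each $|F_{ii}|$. After symmetrizing the intervals in (3), (S) asks for a positive vector $y$ with $|\boldsymbol F|y\le y$, which is a linear program. The second claim is Theorem 9.

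(b) If $\boldsymbol F$ is nonnegative, then $\Sigma_k(\boldsymbol F)=\|\boldsymbol F^k\|$, and (T) is the test $\rho(\boldsymbol F)<1$. For the second claim, take Proposition 8 with $\epsilon=-1$. Replace each edge by a single relay, with blocks $I$ and $H_e$. This preserves the loop gain and the single negative entry, and Lemma 7(i) applies.

(c) In an acyclic graph, a walk with $F_w\ne0$ changes subsystem at most $M-1$ times. Lemma 4(c) then follows from $\sum_k\|F_{ii}^k\|<\infty$.

Suppose instead that the graph has a cycle of length $c\ge2$ through a vertex $g$. Let $\boldsymbol F$ be the network in the proof of Theorem 9(a). It has $M'$ subsystems and total dimension $n'$, both independent of $\nu$.

For $1\le i\le M'$, let $w_i$ be the walk that waits at $g$ for $i-1$ steps, goes once around the cycle, and waits for $M'-i$ more steps. These walks are distinct and have the same length $\ell=M'+c-1$. Introduce registers $y_0,y_{i,l}\in\mathbb R^{n'}$, for $1\le l<\ell$, with the updates

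$$y_{i,1}^+=\boldsymbol F^{(i)}y_0,\qquad y_{i,l+1}^+=y_{i,l},\qquad y_0^+=\sum_iy_{i,\ell-1}.$$

Assign $y_0$ to subsystem $g$, and $y_{i,l}$ to the subsystem that $w_i$ reaches after $l$ steps. Give each unused subsystem one state with zero dynamics. The resulting matrix $\tilde{\boldsymbol F}$ respects the graph. It is a closed loop of (1) with $A_{ii}=\tilde F_{ii}+I$, $B_{ii}=I$ and $K_i=-I$.

One round of $\ell$ steps acts on $y_0$ by $\sum_i\boldsymbol F^{(i)}=\boldsymbol F$, so $\tilde{\boldsymbol F}$ is nilpotent. No cycle of registers stays within one subsystem, so the diagonal blocks are nilpotent too.

Along the concatenation $w_{i_1}\cdots w_{i_k}$, the block from $y_0$ to $y_0$ is $\boldsymbol F^{(i_k)}\cdots\boldsymbol F^{(i_1)}$. By (4), $\Sigma_{k\ell}(\tilde{\boldsymbol F})\ge\Sigma_k(\boldsymbol F)$.

Conversely, suppose that $\sum_k\Sigma_k(\boldsymbol F)<\infty$. Every walk through the registers consists of complete rounds and fewer than $\ell$ extra steps at each end. By (4), these walks have finite total norm. Grouping registers into subsystems cannot increase this total, by the triangle inequality.

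Hence, by Lemma 4, $\tilde{\boldsymbol F}$ admits tubes exactly when $\boldsymbol F$ does. ∎

## 5. Numerical Example

The construction can be followed by hand for a small machine. At $q_0$ it tests the first counter. If the counter is positive, it decrements it and halts. Otherwise it enters a state that it never leaves. The second counter plays no role, and the machine halts exactly when $\nu\ge1$.

There are two routes, $\gamma_+$ and $\gamma_-$. Each consists of the loading move of that sign followed by $(q_0,q_h,+,1,21)$. For $\nu\le1$ one may take $R=16$, which gives

$$\kappa=\frac1{28672},\qquad P(s)=\frac{511}{384}s-\frac{1231}{768}+\kappa\Big(s^2-s+\frac16\Big).$$

In all three cases below, Lemma 6 yields a network with $F_{ii}=0$ and $\boldsymbol F^3=0$.

### 5.1 Case 1: tubes exist

Let $\nu=1$ and $\epsilon=-1$. The route $\gamma_+$ is applicable when $7\mid\xi$, and $\gamma_-$ when $21\mid\xi$. Thus

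$$\eta=\frac1{16}\Big(\frac1{6\cdot7^2}-\frac1{6\cdot21^2}\Big)=\frac1{5292}.$$

Here $\theta\approx4.189$, and (11) gives $\Phi\approx1-1.57\cdot10^{-9}$. The network admits polygonal tubes.

### 5.2 Case 2: a square PI set without tubes

Let $\nu=0$. Both routes are now applicable exactly when $21\mid\xi$, so $\eta=0$ and $\Phi=1$. No choice of gains and constraint sets satisfies (2). After restriction to the subspaces $V_i$, the network still has no tubes, but it does have a square PI set.

### 5.3 Case 3: no square PI set

Let $\nu=1$ and $\epsilon=+1$. Then $\eta=1/5292$ again, $\theta\approx4.161$ and $\Phi\approx1+1.58\cdot10^{-9}$. Every trajectory reaches the origin in three steps, yet no product of C-sets is invariant.

## 6. Conclusion

When the constraint sets are part of the design, the existence of admissible tubes has no exact algorithmic criterion, even for a bounded number of deadbeat subsystems with at most two states. The same is true of square PI sets. A checkable condition on the coupling must therefore be inexact or apply to a restricted class of plants.

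The bound $M_0$ comes from a universal machine and has not been estimated. The proof does not address the verification of tubes when both the gains and the constraint sets are fixed. It also uses coupling blocks of rank two, so the case of planar subsystems with rank-one coupling is not settled here.

## References

Berg, L. and Meinardus, G. (1994). Functional equations connected with the Collatz problem. *Results in Mathematics*, 25, 1–12.

Blondel, V.D. and Canterini, V. (2003). Undecidable problems for probabilistic automata of fixed dimension. *Theory of Computing Systems*, 36(3), 231–245.

Blondel, V.D. and Tsitsiklis, J.N. (2000). The boundedness of all products of a pair of matrices is undecidable. *Systems & Control Letters*, 41(2), 135–140.

Conway, J.H. (1972). Unpredictable iterations. In *Proc. Number Theory Conference*, Boulder, 49–52.

Farina, M. and Scattolini, R. (2012). Distributed predictive control: a non-cooperative algorithm with neighbor-to-neighbor communication for linear systems. *Automatica*, 48(6), 1088–1096.

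Fijalkow, N., Ouaknine, J., Pouly, A., Sousa-Pinto, J. and Worrell, J. (2019). On the decidability of reachability in linear time-invariant systems. In *Proc. HSCC*. arXiv:1802.06575.

Ghasemi, K., Sadraddini, S. and Belta, C. (2020). Compositional synthesis via a convex parameterization of assume-guarantee contracts. In *Proc. HSCC*. arXiv:2002.06494.

Grabowski, Ł. (2015). Vanishing of $\ell^2$-cohomology as a computational problem. *Bulletin of the London Mathematical Society*, 47(2), 233–247.

Hernandez, B., Baldivieso, P. and Trodden, P. (2016). Distributed MPC: guaranteeing global stability from locally designed tubes. arXiv:1611.00586.

Kiefer, S. (2018). On computing the total variation distance of hidden Markov models. In *Proc. ICALP*. arXiv:1804.06170.

Mayne, D.Q., Seron, M.M. and Raković, S.V. (2005). Robust model predictive control of constrained linear systems with bounded disturbances. *Automatica*, 41(2), 219–224.

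Minsky, M.L. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

Morris, I.D. (2016). An inequality for the matrix pressure function and applications. *Advances in Mathematics*, 302, 280–308. arXiv:1507.00642.

Nilsson, P. and Ozay, N. (2016). Synthesis of separable controlled invariant sets for modular local control design. In *Proc. American Control Conference*. arXiv:1510.02990.

Protasov, V.Yu. (1997). The generalized joint spectral radius. A geometric approach. *Izvestiya: Mathematics*, 61(5), 995–1030.

Raković, S.V., Kern, B. and Findeisen, R. (2010). Practical set invariance for decentralized discrete time systems. In *Proc. IEEE Conference on Decision and Control*.

Riverso, S. and Ferrari-Trecate, G. (2012). Tube-based distributed control of linear constrained systems. *Automatica*, 48(11), 2860–2865.

Tarski, A. (1951). *A Decision Method for Elementary Algebra and Geometry*. University of California Press.

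Villanueva, M.E. and Houska, B. (2026). Verifying control invariance of H-polytopes is coNP-complete. arXiv:2610.36773.
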